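# How Much Proof Do the Close-Call Bound and Its Tail Obstruction Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplying a quantized comparison score by the sign of the exact score leaves the scaled margin minus the opposing error. This identity proves the main theorem of Xiao and Cao (2026), the close-call bound, with no case analysis. The saving is small, since their proof is already short and rests on the same idea. We obtain a larger simplification of their most technical theorem, which shows that nearly Gaussian embeddings can have heavy-tailed idealized errors. A Gaussian vector times one random scalar has all the required properties. The example has identity covariance and lies within $1/D$ of the standard Gaussian in total variation on all $D$ coordinates. Its error has variance of order $1/D$ and an arbitrarily large fourth moment.

## 1 Introduction

Suppose the exact score of a comparison in graph search is $0.3$ and quantization moves it by $0.1$. The score keeps its sign, so the search acts as before. Xiao and Cao (2026, Theorem 1) build their analysis of low-bit codes on the general form of this observation: a decision flips only if its margin is small or its error is large. Applying that bound requires a tail estimate for the error. Their Theorem 10 shows that the usual checks of Gaussianity cannot supply a good sub-gamma estimate for the idealized error of a two-bit code.

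This note reproves both results from the definitions, by answering two questions.

1. **Why does a comparison keep its sign?** (Section 3) One identity covers positive scores, negative scores and every tie convention (Theorem 1).
2. **Why can a nearly Gaussian error be heavy-tailed?** (Section 4) Multiply a Gaussian vector by an independent scalar $S$. The Gaussianity checks are controlled by $\mathbb P(S\ne1)$ and $\mathbb ES^2$. The fourth moment of the error grows with $\mathbb ES^4$, which can be raised while those two stay fixed (Theorem 2).

*Contributions.*

- A case-free proof of the close-call bound at full strength. It shortens the known argument, and we do not claim that it is a different one.
- A simpler proof of the tail obstruction, with a stronger conclusion. It needs no comparison of Gaussians with different variances, no two-spike event, and no fourth-moment estimate for sums of codes or signs.

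Neither proof uses a result of Xiao and Cao.

## 2 Setting

The first theorem concerns an arbitrary pair of scores, and the second concerns one particular code.

### 2.1 Scores and Flips

Let the exact score $\Psi$ and the quantized score $\widehat\Psi$ be real random variables on any probability space, and fix a scale $c>0$. The *margin*, *comparison error* and *opposing error* are

$$
\Gamma=|\Psi|,\qquad R=\widehat\Psi-c\Psi,\qquad R_{\rm opp}=-\operatorname{sign}(\Psi)R,
$$

with $\operatorname{sign}(0)=0$. A score chooses an action through its sign, and a *flip* is a disagreement between the two actions. Scores equal to zero may be treated by any convention, including counting them as flips. We use only that two nonzero scores of the same sign do not flip.

### 2.2 The Idealized Ranking Error

Let $G=(G^{(1)},\dots,G^{(D)})$ be a random embedding, with population radius $r=\mathbb E\|G\|$ and population threshold $\theta=\mathbb E|G^{(1)}|$. The two-bit code applies

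$$
q(x)=\operatorname{sign}(x)\bigl(1+\mathbf 1\{|x|>\theta\}\bigr)
$$

to each coordinate. Take independent copies $G_1,G_2,G_3$, representing a query and two candidates. As in Appendix C of Xiao and Cao, fix $0<\eta\le1/8$ and define the *idealized ranking error* $R^\circ=A-B$, where

$$
A=\frac{\langle G_1,\,G_3-G_2\rangle}{r^2},\qquad
B=\frac{\eta}{D}\bigl\langle q(G_1),\,q(G_3)-q(G_2)\bigr\rangle .
$$

Write $V=\operatorname{Var}(R^\circ)$, let $\kappa_j$ be the $j$th cumulant of $R^\circ$, and put $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for a scalar $X$. A centred error satisfies the *Bernstein cumulant condition* with scale $b\ge0$ if

$$
|\kappa_j|\le \frac{j!}{2}\,V b^{\,j-2}\qquad(j\ge3). \tag{1}
$$

It is *two-sided sub-gamma* with variance proxy $v>0$ and scale $b\ge0$ if

$$
\log\mathbb Ee^{\lambda R^\circ}\le\frac{\lambda^2v}{2(1-b|\lambda|)}\qquad(b|\lambda|<1). \tag{2}
$$

## 3 Why Does a Comparison Keep Its Sign?

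Measured in the direction of the exact score, the quantized score equals the scaled margin minus the opposing error.

**Theorem 1 (Close-call bound; Xiao and Cao, Theorem 1).** *For every $\tau>0$,*

$$
\mathbb P(\text{flip})\le\mathbb P(\Gamma\le\tau)+\mathbb P(R_{\rm opp}\ge c\tau)
\le\mathbb P(\Gamma\le\tau)+\mathbb P(|R|\ge c\tau).
$$

**Proof.** If $\Gamma>\tau$ and $R_{\rm opp}<c\tau$, then $\operatorname{sign}(\Psi)\widehat\Psi=c\Gamma-R_{\rm opp}>0$, so there is no flip. Apply the union bound, then $R_{\rm opp}\le|R|$. ∎

The original proof sets exact ties aside and then uses that a flip forces $R_{\rm opp}\ge c\Gamma$. Its appendix checks that step separately for $\Psi>0$ and $\Psi<0$, and multiplies by the sign afterwards. Multiplying first removes all three cases.

There is little room for a further saving. For constant scores, the first inequality says exactly that $\Gamma>\tau$ and $R_{\rm opp}<c\tau$ exclude a flip. Every proof of the theorem therefore establishes this implication, and the proof above consists of the implication and a union bound.

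## 4 Why Can a Nearly Gaussian Error Be Heavy-Tailed?

A rare change in the length of the query multiplies the bilinear part $A$, while the code part $B$ stays bounded.

### 4.1 One Random Scale

**Theorem 2 (Scale-mixture obstruction).** *For every $D\ge8$ and $L\ge1$, there is a centred random vector $G\in\mathbb R^D$ with the following properties.*

- *(a) $\operatorname{Cov}(G)=I_D$, and the law of $G$ is within $1/D$ of $\mathcal N(0,I_D)$ in total variation.*
- *(b) The expected fraction of coordinates with $\bigl||G^{(i)}|-\theta\bigr|\le D^{-1/4}$ is at most $2D^{-1/4}+1/D$.*
- *(c) $\mathbb E(\|G\|/r-1)^2\le 8/D$.*
- *(d) $\mathbb ER^\circ=0$ and $1/(2D)\le V\le13/D$.*
- *(e) $L\le\|R^\circ\|_4<\infty$.*

**Proof.** Put $M=D^3(L+1)^4$. Take independent $Z\sim\mathcal N(0,I_D)$, $J\sim\mathrm{Bernoulli}(1/D)$ and $K\sim\mathrm{Bernoulli}(1/M)$, and set

$$
G=SZ,\qquad S=\begin{cases}1,&J=0,\\ \sqrt{(1+MK)/2},&J=1.\end{cases}
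$$

The scalar $S$ is positive and bounded, so every moment below is finite. Beyond that we use only

$$
\mathbb P(S\ne1)\le\frac1D,\qquad \mathbb ES^2=1,\qquad \mathbb ES^4\ge\frac1{DM}\cdot\frac{M^2}{4}=\frac M{4D}.
$$

(a) We have $\mathbb EG=0$, $\operatorname{Cov}(G)=(\mathbb ES^2)I_D=I_D$ and $\mathbb P(G\ne Z)\le1/D$.

(b) The density of $|Z^{(i)}|$ is below one, so it gives mass at most $2D^{-1/4}$ to the band. Passing from $Z$ to $G$ adds at most $1/D$.

(c) Hölder's inequality gives

$$
(\mathbb E\|Z\|)^2\ge\frac{(\mathbb E\|Z\|^2)^3}{\mathbb E\|Z\|^4}=\frac{D^3}{D(D+2)}.
$$

Since $\mathbb ES\ge1-1/D$ and $\mathbb E\|G\|^2=D$,

$$
D\ge r^2\ge\frac{(D-1)^2}{D+2}\ge D-4\ge\frac D2. \tag{3}
$$

Hence $\mathbb E(\|G\|/r-1)^2=(D-r^2)/r^2\le8/D$.

(d) If $X_1,X_2,X_3$ are independent and centred with covariance $wI_D$, then $\langle X_1,X_3-X_2\rangle$ has mean zero and second moment

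$$
w\,\mathbb E\|X_3-X_2\|^2=2Dw^2.
$$

This applies to $G$ with $w=1$. It also applies to $q(G)$ with some $w\le4$: the coordinates of $q(G)$ are identically distributed and bounded by $2$, and negating any one of them preserves the joint law.

Thus $\mathbb ER^\circ=0$. With $u=\sqrt{2/D}$, (3) and $\eta\le1/8$ give

$$
\|A\|_2=\frac D{r^2}\,u\in[u,2u],\qquad \|B\|_2=\eta w\,u\le\frac u2 .
$$

The triangle inequality yields $u/2\le\sqrt V\le5u/2$.

(e) Write $G_1=S_1Z_1$. Then $A=S_1A'$, where $A'=\langle Z_1,G_3-G_2\rangle/r^2$ is independent of $S_1$. Therefore $\mathbb E(A')^2=\mathbb EA^2\ge2/D$, and Jensen's inequality gives

$$
\mathbb EA^4=\mathbb ES^4\cdot\mathbb E(A')^4\ge\frac M{4D}\cdot\frac4{D^2}=(L+1)^4 .
$$

Finally $|B|\le8\eta\le1$, so $\|R^\circ\|_4\ge\|A\|_4-1\ge L$. ∎

### 4.2 Consequences for Tail Bounds

The bounds (a)–(d) do not involve $L$, so $L$ may grow with $D$ at any rate. One choice gives all of Theorem 10 of Xiao and Cao.

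**Corollary 3 (Tail obstruction; Xiao and Cao, Theorem 10).** *There is a sequence of distributions on $\mathbb R^D$ with isotropic covariance for which:*

- *the standardized marginal on any fixed $k$ coordinates is within $O_k(D^{-1})$ of Gaussian in total variation;*
- *the relative mean-square deviation of the norm is $O(D^{-1})$;*
- *the expected fraction of coordinates with magnitude within $D^{-1/4}$ of $\theta$ is $O(D^{-1/4})$;*
- *$V=\Theta(D^{-1})$ and $\kappa_4=\Omega(D^2)$;*
- *condition (1), or condition (2) with $v=O(V)$, forces $b/\sqrt V=\Omega(D^2)$.*

**Proof.** Take $L=D^2$ in Theorem 2. The coordinates are already standardized, and passing to a marginal cannot increase total variation. Parts (a)–(d) thus give isotropy, the first three claims and the order of $V$. Part (e) gives

$$
\kappa_4=\mathbb E(R^\circ)^4-3V^2=\Omega(L^4).
$$

Under (1), the case $j=4$ gives $b/\sqrt V\ge\sqrt{\kappa_4/12}\,/\,V=\Omega(DL^2)$.

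Under (2), take $\lambda=1/(b+\sqrt v)$. At $\pm\lambda$ the right side of (2) equals $\lambda\sqrt v/2\le1/2$, so

$$
1+\frac{\lambda^4L^4}{24}\le\mathbb E\cosh(\lambda R^\circ)\le e^{1/2}<2 .
$$

Hence $\lambda L<3$, that is, $b>L/3-\sqrt v$. With $v=O(V)$ this gives $b/\sqrt V=\Omega(L\sqrt D)$.

Each of these three lower bounds is $\Omega(D^2)$. ∎

### 4.3 Which Steps Disappear

Xiao and Cao replace a Gaussian vector, with probability $D^{-4}$, by a vector of random signs of amplitude $D^{3/2}$. Table 1 compares the work each construction requires.

| Step | Xiao and Cao | This note |
|---|---|---|
| Gaussian marginals | Standardize, then compare Gaussians of different variances | $G=Z$ with probability $1-1/D$ |
| Second moment of $B$ | Condition on three spike indicators to obtain independent summands | The identity already used for $A$ |
| Fourth moment of $B$ | A fourth-moment bound for those sums | $\lvert B\rvert\le1$ |
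| Fourth moment of $A$ | Isolate a two-spike event and compute the fourth moment of a sign sum | Factor out $S_1$ and apply Jensen |

*Table 1: The two proofs of the tail obstruction.*

The conclusion is also stronger in two ways. Closeness to the Gaussian holds for the whole vector, rather than for a fixed number of coordinates. And $\Omega(D^2)$ can be replaced by any prescribed growth rate, with the same constants in (a)–(d).

Like the original result, ours concerns the population-radius error $R^\circ$. Normalizing each vector by its own length removes $S$.

## 5 Related Work

*Margins and perturbations.* Splitting a disagreement into a small margin and a large estimation error is standard in classification under a margin condition (Tsybakov, 2004; Audibert and Tsybakov, 2007), as is multiplying a score by the correct sign. The union bound in Theorem 1 is the elementary half of the bounds of Makarov (1982) and Rüschendorf (1982) for a sum with given marginals. Zhang and Richardson (2024) discuss when those bounds are attained. Zhou et al. (2026) and Koide et al. (2026) give related deterministic margin arguments for quantized retrieval and recommendation.

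*The rare-spike construction.* The closest work is Xiao and Cao (2026), to whom the statements of Theorem 1 and Corollary 3 are due. From their proof we keep the use of a rare large vector, the split into bilinear and code parts, the triangle inequalities in $L^2$ and $L^4$, and the use of $\cosh$ to pass from (2) to a fourth moment. Our change is to make the spike a variance-preserving scalar factor whose size is a free parameter.

*Contaminated Gaussians.* Gaussian scale mixtures as nearly normal laws with heavy tails go back at least to Tukey (1960). Bahadur and Savage (1956) used a small, distant mass to change a moment while barely changing a law in total variation. The Hölder step in part (c) is the usual interpolation between first, second and fourth moments. Boucheron et al. (2013) treat sub-gamma variables and their moments.

## 6 Conclusion

The close-call bound follows from one identity and a union bound, a modest shortening of the known proof. The tail obstruction follows from three properties of a scalar: it is usually one, its second moment is one, and its fourth moment is large.

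*Open directions.* Both examples obtain their heavy tails from vector lengths. Neither settles which checks on the directions of an embedding guarantee light tails for the cosine comparison error.
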